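# The Minimax Regret of Neural Collaborative Filtering Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In neural collaborative filtering bandits, $n$ users have non-linear reward functions, and each item splits them into its own groups, $q$ on average, whose mean rewards differ by at least $\gamma$. Ban, Qi, Wei and He (2022) state a regret bound of order $\sqrt{nT\log T}$, which does not improve when groups are few. We determine the minimax regret up to absolute constants. For $k$ arms per round drawn i.i.d. from a common law, and a reward class of entropy $D\gtrsim\log(kT)$, it is

$$
\Theta\Big(\min\Big\{T,\sqrt{kDT\,(q+n\alpha)}\Big\}\Big),\qquad \alpha=\min\Big\{1,\Big(\frac{nkD}{\gamma^2T}\Big)^{\frac1{2k-1}}\Big\}.
$$

For a fixed finite class and fixed $k$, the leading term of our upper bound is $\sqrt{qT}$, with no dependence on $n$ and no $\log T$ factor. The lower bound holds already for depth-three ReLU networks. For linear rewards, a variant of our algorithm improves both terms of the known bound for item-dependent groups.

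## 1 Introduction

A recommender that serves many users can run one contextual bandit for each. Its regret then grows as $\sqrt{nT}$. The purpose of collaboration is to do better by letting users who agree share their feedback.

Agreement usually depends on the item. Gentile et al. (2017) modelled this for linear rewards, and Ban et al. (2022) extended the model to non-linear rewards under the name Neural Collaborative Filtering Bandits (NCFB). The main theorem of the latter paper gives $\mathcal O(\sqrt{nT\log T})$ for the algorithm Meta-Ban. This leaves open whether item-dependent groups reduce regret at all when rewards are non-linear.

The obstacle is that a general reward class provides no useful pointwise confidence intervals. Some users will be misgrouped on some items at every stage, and their feedback biases the others. We show that this cost can be controlled, and we find its exact order. Our contributions are the following.

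1. **Algorithm.** Pool-Ban shares an observation among users who have similar predictions for the item and who often select such items. It needs neither $q$ nor the item law.
2. **Upper bound.** Its regret is $\mathcal O(\sqrt{kDT(q+n\alpha)})$ at any fixed confidence level (Theorem 5.3). For $k=2$ this is $\mathcal O\big(\sqrt{qDT}+(nD)^{2/3}(T/\gamma)^{1/3}\big)$.
3. **Lower bound.** This rate is optimal simultaneously in $n,k,q,\gamma,D$ and $T$ (Theorem 5.4).
4. **Special classes.** We obtain bounds for ReLU networks. For classes of bounded eluder dimension, the cost of having $n$ users becomes additive and free of $T$ (Theorem 5.6).

Section 2 reviews earlier work and Section 3 defines the problem. Section 4 presents the algorithm, Section 5 the results, and Section 6 the main lemmas. The appendices contain the remaining proofs.

## 2 Related Work

**Clustering of bandits.** Most of this literature assumes one partition of the users for all items. Examples are Gentile et al. (2014) and Li et al. (2025) for linear rewards, and Lee et al. (2023) and Lu and Zhang (2026) for finitely many arms. Ma et al. (2026) treat Lipschitz rewards with i.i.d. candidate arms, again with a fixed partition. The closest work to ours is the CAB algorithm of Gentile et al. (2017), which handles item-dependent groups for linear rewards under an eigenvalue condition. From CAB we take the idea that only reliable users should share feedback.

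**Neural bandits.** Zhou et al. (2020) analyze a single neural bandit. Meta-Ban and its successor M-CNB (Ban et al., 2024) group users by the predictions of per-user models, as we do. We compare the bounds in Section 5.

**General function classes.** EXP4 (Auer et al., 2002) and SquareCB (Foster and Rakhlin, 2020), run per user, give $\mathcal O(\sqrt{nkDT})$. Single-user lower bounds are due to Agarwal et al. (2012) and, in the adversarial case, Chase et al. (2025). Hiding good arms among bad ones, next to a safe alternative, is a device also used by Foster et al. (2021).

**Techniques.** We use several known tools:

- importance weights pooled over contexts (Balseiro et al., 2019);
- implicit exploration (Kocák et al., 2014; Neu, 2015);
- upper confidence bounds in the denominator of an estimator (Jin et al., 2020);
- a self-tuned step size in the style of AdaHedge (de Rooij et al., 2014);
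- the exponential-moment analysis of Gibbs estimators (Zhang, 2006).

That random contexts make a greedy learner explore is known for linear models (Bastani et al., 2021). Our contribution is a sharing rule that exploits this effect for arbitrary classes, together with a matching lower bound.

## 3 Neural Collaborative Filtering Bandits

There are $n$ users. In round $t\le T$ the learner sees a user $u_t$ and $k\ge2$ arms $x_{t,1},\dots,x_{t,k}$ sampled from an unknown law $\mathcal D$. It selects one arm $x_t$ and observes a reward $r_t\in[0,1]$.

**Reward function.** Given everything that precedes it, $r_t$ has mean $h_{u_t}(x_t)$, where $h_1,\dots,h_n$ are unknown. The learner models them with a finite class $\mathcal F$ of $[0,1]$-valued functions, for instance networks with quantized weights. The next two definitions are those of Ban et al. (2022).

**Definition 3.1 (Relative group).** The relative groups of an arm $x$ are the level sets of $u\mapsto h_u(x)$. Their number is $q(x)$, and $q$ denotes any upper bound on $\mathbb E_{x\sim\mathcal D}\,q(x)$.

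**Definition 3.2 ($\gamma$-gap).** For all $x,u,v$, either $h_u(x)=h_v(x)$ or $|h_u(x)-h_v(x)|\ge\gamma$.

We assume the $\gamma$-gap throughout. As for Meta-Ban, $\gamma\in(0,1]$ and $T$ are inputs.

**Regret.** We bound $R_T=\sum_{t\le T}\big(\max_i h_{u_t}(x_{t,i})-h_{u_t}(x_t)\big)$.

**Notation.** $\mathbb E_x$ is expectation over $x\sim\mathcal D$, and $\mathbb E_t$ is expectation given rounds $1,\dots,t-1$. For $D\ge\max\{1,\log|\mathcal F|\}$ and $\delta\in(0,1)$, put

$$
\iota=\log\frac{16}\delta,\qquad H=D+\iota,\qquad \alpha=\min\Big\{1,\Big(\frac{nkH}{\gamma^2T}\Big)^{\frac1{2k-1}}\Big\},\qquad\theta=\alpha^{k-1}.
$$

## 4 Proposed Algorithm

Pool-Ban has to resolve three difficulties.

- **C1.** The learner needs to know how often each user selects a given item, but $\mathcal D$ is unknown.
- **C2.** Groups must be inferred from predictions that are accurate only on average.
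- **C3.** Shared feedback must drive exploration, although $q$ is unknown.

Each user $u$ has a *policy learner* $\rho_{t,u}$, which is a distribution on $\mathcal F$, and a *predictor* $\hat h_{t,u}$.

**Selection densities (to C1).** To break ties, the learner attaches to each arm an independent uniform mark $\omega\in[0,1]$. From now on the mark is part of $x$ and of $\mathcal D$. The *policy* $f$ selects the arm with the largest score $\tilde f(x)=f(x)+\omega/T$.

Let $F_f(x)=\mathcal D\{x':\tilde f(x')\le\tilde f(x)\}$. Scores have no atoms, so $F_f(x)$ is uniform on $[0,1]$ under $\mathcal D$. The arm selected by $f$ has density $s_f=kF_f^{k-1}$ with respect to $\mathcal D$.

For $t\ge2$, let $\bar t$ be the largest power of two less than $t$. Let $\hat F_{t,f}$ be the empirical version of $F_f$ on all $k\bar t$ arms offered in the first $\bar t$ rounds. Define

$$
\epsilon_t=\sqrt{\frac{H+\log(T/\bar t)}{2k\bar t}},\qquad s^\pm_{t,f}=k\,\big[\mathrm{clip}_{[0,1]}(\hat F_{t,f}\pm\epsilon_t)\big]^{k-1},
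$$

with $\hat F_{1,f}=0$ and $\epsilon_1=1$. Write $p_{t,u}$ and $p^\pm_{t,u}$ for the averages of $s_f$ and $s^\pm_{t,f}$ over $f\sim\rho_{t,u}$.

**Group inference (to C2).** The predictor uses only the user's own data:

$$
\hat h_{t,u}=\sum_f\mu_{t,u}(f)\,f,\qquad \mu_{t,u}(f)\propto\exp\Big(-\sum_{\tau<t:\,u_\tau=u}(f(x_\tau)-r_\tau)^2\Big).
$$

User $u$ is *trusted at $x$* in round $t$ if $\alpha<1$ and $p^-_{t,u}(x)\ge\theta$. We partition the users into *cells* at $x$. Trusted users with the same value of $\lfloor2\hat h_{t,u}(x)/\gamma\rfloor$ form one cell, and each untrusted user forms a cell alone. Call this partition $\mathcal P_t(x)$.

The threshold balances two costs. A policy selects all but an $\alpha$ fraction of the items with density at least $\theta$, so untrusted users add $\mathcal O(n\alpha)$ cells. On the other items, prediction errors create a total bias of order $nkH/(\gamma\theta)$. Our choice of $\alpha$ equates this with $\sqrt{kHTn\alpha}$.

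**Pooled update (to C3).** Every member of the served user's cell receives a loss estimate, weighted by the selection density of the whole cell.

> **Algorithm 1: Pool-Ban.** Input: $\mathcal F,D,T,\gamma,\delta$. Set $\Lambda_1=1$. For $t=1,\dots,T$:
>
> 1. Set $\eta_t=H/\Lambda_t$ and $\rho_{t,u}(f)\propto\exp\big(-\eta_t\sum_{\tau<t}\hat\ell_{\tau,u}(f)\big)$ for all $u$.
> 2. Receive $u_t$ and the arms. Draw $f_t\sim\rho_{t,u_t}$, play the arm $x_t$ selected by $f_t$, and observe $r_t$.
> 3. Let $G_t\in\mathcal P_t(x_t)$ be the cell of $u_t$, and let $w_t=\frac1n\sum_{v\in G_t}p^+_{t,v}(x_t)$.
> 4. For all $u$ and $f$, set $\displaystyle\hat\ell_{t,u}(f)=\mathbb 1\{u\in G_t\}\,\frac{(1-r_t)\,s^+_{t,f}(x_t)}{w_t+k\eta_t}$.
> 5. Set $b_t=k\eta_t/(w_t+k\eta_t)$ and $\Lambda_{t+1}=\Lambda_t+b_t$.

## 5 Theoretical Analysis

**Assumption 5.1 (Distribution).** The user $u_t$ is uniform and each arm has law $\mathcal D$. These $k+1$ variables are independent of each other and of the past.

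**Assumption 5.2 (Complexity).** For each $u$ there is $f_u^*\in\mathcal F$ with $\|f^*_u-h_u\|_\infty\le\sqrt{D/T}$.

We need no separation between arms, no over-parameterization and no eigenvalue condition.

**Theorem 5.3 (Upper bound).** *Under Assumptions 5.1 and 5.2, with probability at least $1-\delta$, Pool-Ban satisfies*

$$
R_T\le220\sqrt{kHT(q+n\alpha)}\le220\Big(\sqrt{qkHT}+\gamma^{-\frac1{2k-1}}(nkH)^{\frac k{2k-1}}\,T^{\frac{k-1}{2k-1}}\Big).
$$

**Theorem 5.4 (Lower bound).** *Let $k\ge2$, $\gamma\le1/8$, $2\le q\le\min\{n,1/\gamma\}$ and $D\ge10\log(12kT)$. Let $\alpha_0$ be $\alpha$ with $D$ in place of $H$. There are a law $\mathcal D$ and a class $\mathcal F$ with $\log|\mathcal F|\le D$ such that the following holds. For every learner, even one that knows $\mathcal D$, some $h_1,\dots,h_n\in\mathcal F$ with the $\gamma$-gap and $\sup_xq(x)\le q$ force*

$$
\mathbb E R_T\ge c\min\Big\{T,\sqrt{kDT(q+n\alpha_0)}\Big\},
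$$

*where $c>0$ is an absolute constant.*

Taking $\delta=1/(2T)$ in Theorem 5.3 gives $H\le2D$ in this range, so the two bounds match. The upper restriction on $q$ is essentially automatic, since $q(x)\le\min\{n,1+1/\gamma\}$ always holds.

**Corollary 5.5 (ReLU networks).** *Suppose Assumption 5.1 holds and arms have unit norm. Let every $h_u$ be a ReLU network of one known architecture, with depth $L$, no biases, and $P$ weights in $[-W,W]$, where $W\ge1$. Then Theorem 5.3 holds with $D=\mathcal O(PL\log(2PWT))$. Conversely, the instances of Theorem 5.4 can be realized on unit-norm, almost surely distinct arms by depth-three networks with $\mathcal O(D)$ weights of size $\mathrm{poly}(k,D,T)$.*

**Theorem 5.6 (Bounded eluder dimension).** *Suppose Assumptions 5.1 and 5.2 hold and the $(\gamma/8)$-eluder dimension of $\mathcal F$ is at most $d_E$, where $d_E\ge1$. With probability at least $1-\delta$, the variant of Pool-Ban in Appendix E satisfies*

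$$
R_T=\mathcal O\Big(\sqrt{qkHT}+n(H+\log n)\big(k+d_E/\gamma^2\big)\Big).
$$

**Comparison with neural bandits.** At fixed confidence, Theorem 5.3 of Ban et al. (2022) states $\mathcal O(\sqrt{nT\log(Tk)})$. Its constant must depend on the reward class (Remark 5.7), so we compare for a fixed class and fixed $k$. Our bound removes $\sqrt{\log T}$ and replaces $n$ by $q+n\alpha$. This is never more than $2n$ for $q\le n$, and it is at most $2q$ once $T\ge(nkH/\gamma^2)(n/q)^{2k-1}$.

Ban et al. (2024) state a bound of order $\sqrt{qT(S^*+\log(1/\delta))}$, where $S^*$ is an instance-dependent training loss. Theorem 5.4 limits what a bound of this form can deliver. With $q=2$, $\gamma=1/8$, $k\asymp D\asymp\log T$ and $n\le T$, the minimax regret is $\Omega(\sqrt{nT})$. Hence no guarantee $\sqrt{qT}\,\mathrm{poly}(k,D,\log(nT))$ holds uniformly.

**Comparison with clustering of bandits.** For linear rewards in dimension $d$, Corollary 1 of Gentile et al. (2017) gives

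$$
\tilde{\mathcal O}\Big(d\sqrt{qkT}+\frac{kn^2d^{3/2}}{\lambda^2\gamma^2}\Big),
$$

where $\lambda\le1/d$ is the least eigenvalue of $\mathbb E_x[xx^\top]$. That result also needs a variance condition. For linear classes both $D$ and $d_E$ are $\tilde{\mathcal O}(d)$ (Russo and Van Roy, 2013). So Theorem 5.6 gives $\tilde{\mathcal O}(\sqrt{dqkT}+nkd+nd^2/\gamma^2)$ with neither condition.

**Remark 5.7 (The complexity term is necessary).** As printed, the bound of Ban et al. (2022) does not depend on the reward functions. No learner can achieve that. Take $n=3$, $k=q=2$, $\gamma=1/8$ and $D=T$ in Theorem 5.4. The regret is then $\Omega(T)$. Yet by Corollary 5.5 the arms have unit norm and, for small enough $\rho$, are $\rho$-separated with probability arbitrarily close to one, as that paper assumes.

**Remark 5.8 (The common item law is necessary).** Ban et al. (2022) allow the item law to depend on the user. In that generality groups do not help. For $D\ge10\log(12nkT)$, the minimax regret is $\Theta(\min\{T,\sqrt{nkDT}\})$, even with two groups and gap $1/4$ (Appendix D).

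## 6 Main Proofs

We may assume $T\ge k$, since otherwise $R_T\le T\le\sqrt{kHT}$. Given the past and $u_t=u$, the arm $x_t$ has density $p_{t,u}$. Define

$$
e_{t,u}=|\hat h_{t,u}-h_u|,\qquad \mathcal E_t=\mathbb E_t\big[e_{t,u_t}(x_t)^2\big]=\frac1n\sum_u\mathbb E_x\big[p_{t,u}e_{t,u}^2\big],\qquad Q_t=\mathbb E_x|\mathcal P_t(x)|.
$$

Let $V^*=\mathbb E\max_ih_{u_1}(x_{1,i})$, and define

$$
y_t=\frac{1-r_t}n\sum_{u\in G_t}s^+_{t,f^*_u}(x_t)\in[0,k],\qquad \mathrm{Bias}_t=\mathbb E_t[y_t/w_t]-(1-V^*).
$$

**Lemma 6.1 (Density bounds).** *The event $\mathcal A$ that $|\hat F_{t,f}(x)-F_f(x)|\le\epsilon_t$ for all $t,f,x$ has probability at least $1-\delta/4$. On $\mathcal A$ we have $s^-_{t,f}\le s_f\le s^+_{t,f}$ and $\mathbb E_x[s^+_{t,f}-s_f]\le2k\epsilon_t$. Moreover, $\sum_tk\epsilon_t\le8\sqrt{kHT}$.*

**Lemma 6.2 (User generalization).** *The event $\mathcal B=\{\sum_t\mathcal E_t\le8nH\}$ has probability at least $1-\delta/8$.*

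Lemma 6.2 controls errors only on average. The next two lemmas show that this suffices, without exact recovery of the groups.

**Lemma 6.3 (Number of cells).** *On $\mathcal A\cap\mathcal B$, $\sum_tQ_t\le82(q+n\alpha)T$.*

**Lemma 6.4 (Pooling bias).** *On $\mathcal A\cap\mathcal B$, $\sum_t\mathrm{Bias}_t\le19\sqrt{kHT}+128\sqrt{kHTn\alpha}$.*

The policy learners pay only for these two quantities.

**Lemma 6.5 (Policy regret).** *Fix a number $S\ge\sqrt{kHT}$. Outside an event of probability $3\delta/16$, if $\mathcal A$ holds and $kH\sum_tQ_t\le82S^2$, then $R_T\le\sum_t\mathrm{Bias}_t+72S$.*

**Proof of Theorem 5.3.** Take $S=\sqrt{kHT(q+n\alpha)}$. Lemmas 6.1–6.5 give $R_T\le(19+128+72)S$ with probability at least $1-9\delta/16$. The second inequality follows from the definition of $\alpha$. ∎

For the lower bound, fix integers $M\ge12k$, $\kappa\ge1$ and $m\le n$, and a margin $\Delta\in(0,1/8]$. Put $a=(k/M)^{1/(k-1)}$.

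An arm is $x=(\xi,z)$. Here $\xi\sim\mathrm{Bernoulli}(a)$, and $z=(z_0,\dots,z_\kappa)$ is independent of $\xi$ and uniform on $\{0,\dots,M-1\}^{\kappa+1}$. For a *key* $j\in\{0,1\}^\kappa$, let

$$
\phi_j(z)=\mathbb 1\Big\{z_0+\sum_{l=1}^\kappa j_lz_l\equiv0\pmod M\Big\}.
$$

Split the users into $m$ teams of size at most $\lceil n/m\rceil$. Team $i$ has a known level $c_i\in[3/8,5/8]$ and an independent uniform key $J_i$. Its members have Bernoulli rewards with mean

$$
c_i+\Delta\,\xi\,(2\phi_{J_i}(z)-1).
$$

**Lemma 6.6 (Hard instances).** *If $2^\kappa\ge M^6$ and $1024\,\Delta^2Ta^{2k-1}\le mk\kappa$, then every learner has $\mathbb ER_T\ge\Delta a^kT/8$ on average over the keys.*

Theorem 5.4 follows from three choices of the parameters, given in Appendix D.

## 7 Conclusion

Item-dependent groups reduce the effective number of users from $n$ to $q+n\alpha$, and in the worst case no further. Our results are statistical. Pool-Ban enumerates $\mathcal F$, so for networks its running time is exponential in the number of weights. It also takes a lower bound on the gap as input. We leave open whether the same rate is attainable with an optimization oracle or without knowing $\gamma$.

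## A Analysis in Bandits

**Proof of Lemma 6.5.**

*Step 1: a pathwise inequality.* Fix $u$ and let

$$
\Phi_t(\eta)=-\frac1\eta\log\Big(\frac1{|\mathcal F|}\sum_fe^{-\eta\sum_{\tau\le t}\hat\ell_{\tau,u}(f)}\Big).
$$

This is non-increasing in $\eta$ by the power mean inequality. Since $e^{-z}\le1-z+z^2/2$ for $z\ge0$,

$$
\Phi_t(\eta_t)-\Phi_{t-1}(\eta_t)\ge\langle\rho_{t,u},\hat\ell_{t,u}\rangle-\tfrac{\eta_t}2\langle\rho_{t,u},\hat\ell_{t,u}^{\,2}\rangle .
$$

The step sizes are non-increasing, so the left sides sum to at most $\Phi_T(\eta_T)\le\sum_t\hat\ell_{t,u}(f_u^*)+D/\eta_T$. We now average over $u$. The definition of $w_t$ and the bound $s^+_{t,f}\le k$ give

$$
\frac1n\sum_u\langle\rho_{t,u},\hat\ell_{t,u}\rangle=(1-r_t)(1-b_t),\qquad \frac{\eta_t}n\sum_u\langle\rho_{t,u},\hat\ell^{\,2}_{t,u}\rangle\le\frac{k\eta_tw_t}{(w_t+k\eta_t)^2}\le b_t .
$$

Using $D/\eta_T\le\Lambda_{T+1}$ and $\sum_tb_t\le\Lambda_{T+1}$, we obtain

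$$
\sum_t(1-r_t)\le\sum_t\frac{y_t}{w_t+k\eta_t}+\frac52\Lambda_{T+1}.\tag{1}
$$

*Step 2: the step size.* On $\mathcal A$,

$$
\mathbb E_tb_t\le k\eta_t\,\mathbb E_x\sum_{G\in\mathcal P_t(x)}\frac{\sum_{v\in G}p_{t,v}(x)}{\sum_{v\in G}p^+_{t,v}(x)}\le\frac{kHQ_t}{\Lambda_t}.
$$

Since $b_t\in[0,1]$, we have $\Lambda_{T+1}\le9S+1+\sum_tb_t\mathbb 1\{\Lambda_t>9S\}$. By the Azuma–Hoeffding inequality, except with probability $\delta/16$, the last sum exceeds the sum of its conditional means by at most $\sqrt{T\iota/2}\le S/2$. Under the hypotheses of the lemma this gives

$$
\Lambda_{T+1}\le9S+1+\frac{82S^2}{9S}+\frac S2\le20S.\tag{2}
$$

*Step 3: the comparator.* Let $\eta=H/(20S)$. If $\eta_t\ge\eta$, then $k\eta_t\ge\eta y_t$. The inequality $z/(1+z)\le\log(1+z)$ then gives

$$
\frac{\eta y_t}{w_t+k\eta_t}\le\log\Big(1+\frac{\eta y_t}{w_t}\Big).
$$

Therefore

$$
\exp\Big(\eta\sum_{\tau\le t}\mathbb 1\{\eta_\tau\ge\eta\}\Big(\frac{y_\tau}{w_\tau+k\eta_\tau}-\mathbb E_\tau\frac{y_\tau}{w_\tau}\Big)\Big)
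$$

is a supermartingale. Except with probability $\delta/16$, its final value is at most $e^\iota$. Under (2) all the indicators equal one, and $\iota/\eta\le20S$. Combining this with (1) gives

$$
\sum_t(V^*-r_t)\le\sum_t\mathrm{Bias}_t+70S.
$$

Finally, $R_T-\sum_t(V^*-r_t)$ is a sum of martingale differences in $[-2,2]$. Except with probability $\delta/16$, it is at most $2\sqrt{2T\iota}\le2S$. ∎

## B Analysis for Cells

We work on $\mathcal A\cap\mathcal B$ and drop $t$ and $x$ where no confusion arises. A trusted user has $p_u^+\ge p_u\ge\theta$. When $\alpha<1$,

$$
nkH=\gamma^2T\alpha^{2k-1}.\tag{3}
$$

**Proof of Lemma 6.4.** We first claim that two users in one cell satisfy

$$
|h_u-h_v|\le8(e_u^2+e_v^2)/\gamma.\tag{4}
$$

Suppose $g=|h_u-h_v|>0$. Then $\gamma\le g\le\gamma/2+e_u+e_v$, so $g\le2(e_u+e_v)$. Hence $g\le g^2/\gamma\le8(e_u^2+e_v^2)/\gamma$, which proves (4).

Averaging over the served user and arm gives

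$$
\mathbb E_t\frac{y_t}{w_t}=\frac1n\,\mathbb E_x\sum_{G\in\mathcal P_t(x)}\ \sum_{u,v\in G}s^+_{f_u^*}\,\frac{p_v}{\sum_{v'\in G}p^+_{v'}}\,(1-h_v).
$$

If we replace $h_v$ by $h_u$, the right side becomes at most

$$
\frac1n\sum_u\mathbb E_x\big[s^+_{f_u^*}(1-h_u)\big]\le1-V^*+2\sqrt{D/T}+\frac1T+2k\epsilon_t .
$$

Here we used Lemma 6.1, and the fact that policy $f^*_u$ selects an arm within $2\sqrt{D/T}+1/T$ of the best arm for $u$. Over all rounds, the last three terms sum to at most $19\sqrt{kHT}$.

The replacement changes nothing in a singleton cell, so we are done if $\alpha=1$. For a cell $G$ of trusted users, (4) bounds the change in the inner sum by

$$
\frac{8k}\gamma\Big(\sum_{u\in G}e_u^2+\frac{|G|}{|G|\theta}\sum_{v\in G}p_ve_v^2\Big)\le\frac{16k}{\gamma\theta}\sum_{v\in G}p_ve_v^2 .
$$

The total change is therefore at most

$$
\frac{16k}{\gamma\theta}\sum_t\mathcal E_t\le\frac{128\,nkH}{\gamma\theta}=128\sqrt{kHTn\alpha},
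$$

where the equality is (3). ∎

**Proof of Lemma 6.3.** If $\alpha=1$, then $Q_t=n$. Otherwise we count three kinds of cells.

*Cells containing a trusted user with $e_u\le\gamma/4$.* Within one relative group, the predictions of such users lie in an interval of length $\gamma/2$. They occupy at most two cells. So there are at most $2q(x)$ cells of this kind.

*Other cells of trusted users.* Each contains a user with $e_u>\gamma/4$ and $p_u\ge\theta$. Their number is at most $16\sum_up_ue_u^2/(\gamma^2\theta)$.

*Untrusted users.* If $F_f(x)\ge\alpha+2\epsilon_t$, then $s^-_{t,f}(x)\ge k\theta\ge2\theta$. So if $u$ is untrusted at $x$, then

$$
\rho_{t,u}\{f:F_f(x)<\alpha+2\epsilon_t\}>1/2.
$$

Each $F_f(x)$ is uniform, so the left side has mean at most $\alpha+2\epsilon_t$ over $x$. By Markov's inequality, $u$ is untrusted on a set of measure at most $2\alpha+4\epsilon_t$.

Adding the three counts gives

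$$
\sum_tQ_t\le2qT+\frac{128n^2H}{\gamma^2\theta}+2n\alpha T+32n\sqrt{HT/k}.
$$

By (3), the second term equals $128nT\alpha^k/k\le64n\alpha T$. Equation (3) also gives $H/T\le\alpha^2/k$, so the last term is at most $16n\alpha T$. ∎

## C Analysis for User Learners

**Proof of Lemma 6.1.** The empirical distribution function of $N$ i.i.d. samples is uniformly within $\epsilon$ of the true one, except with probability $2e^{-2N\epsilon^2}$ (Massart, 1990). For one pair $(f,\bar t)$ this probability is $2e^{-H}\bar t/T$. The distinct values of $\bar t$ sum to less than $2T$. So $\mathcal A$ fails with probability at most $4|\mathcal F|e^{-H}\le\delta/4$.

On $\mathcal A$ the ordering of the densities is immediate. Also,

$$
\mathbb E_xs^+_{t,f}\le\int_0^1k\min\{1,z+2\epsilon_t\}^{k-1}dz\le1+2k\epsilon_t,
$$

while $\mathbb E_xs_f=1$.

For the sum, use $2\bar t\ge t$, $H\ge1$, and $1+\log z\le2\sqrt z$. For $t\ge2$ these give $k\epsilon_t\le\sqrt{kH}\,(8T)^{1/4}t^{-3/4}$. Hence $\sum_tk\epsilon_t\le k+7\sqrt{kHT}\le8\sqrt{kHT}$. ∎

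**Proof of Lemma 6.2.** Let $g_t(f)=f(x_t)-h_{u_t}(x_t)$ and

$$
Y_t(f)=(f(x_t)-r_t)^2-(h_{u_t}(x_t)-r_t)^2=g_t(f)^2-2g_t(f)\big(r_t-h_{u_t}(x_t)\big).
$$

Conditionally on everything before $r_t$, Hoeffding's lemma gives

$$
\mathbb Ee^{-Y_t(f)}\le e^{-g_t(f)^2/2}\le1-g_t(f)^2/3,\qquad\mathbb Ee^{Y_t(f)}\le e^{3g_t(f)^2/2}.\tag{5}
$$

Define

$$
Z_t=\prod_u\frac1{|\mathcal F|}\sum_f\exp\Big(-\sum_{\tau\le t:\,u_\tau=u}Y_\tau(f)\Big).
$$

Then $Z_t/Z_{t-1}=\sum_f\mu_{t,u_t}(f)e^{-Y_t(f)}$. By (5) and Jensen's inequality, $\mathbb E_t[Z_t/Z_{t-1}]\le e^{-\mathcal E_t/3}$. By Markov's inequality, (5) and Assumption 5.2, each of the following fails with probability at most $\delta/16$:

$$
\log Z_T+\tfrac13\sum_t\mathcal E_t\le\iota,\qquad\sum_tY_t(f^*_{u_t})\le\tfrac32D+\iota .
$$

Since $\log Z_T\ge-nD-\sum_tY_t(f^*_{u_t})$, we conclude that $\sum_t\mathcal E_t\le3(nD+\frac32D+2\iota)\le8nH$. ∎

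## D Analysis for the Lower Bound

**Proof of Lemma 6.6.** Fix a team, with key $J$ and arrival probability $\pi\le2/m$. Condition on the other keys and on the learner's randomness. Put $K=2^\kappa$ and

$$
\nu=\pi Ta^k=\pi Tka/M.
$$

It suffices to show that the team's expected regret $\mathcal R$ is at least $\Delta\nu/8$.

Call an arm *safe* if $\xi=0$, *good* if $\xi=\phi_J(z)=1$, and *bad* otherwise. Let $\mathbb P_j$ be the law of the history when $J=j$. Let $\mathbb P_\circ$ be the law when this team's $\phi_J$ is replaced by zero. Write $\Gamma_{t,j}$ for the likelihood ratio of $\mathbb P_j$ to $\mathbb P_\circ$ after $t$ rounds, and define the stopping time

$$
\sigma_j=\min\big(\{t:\Gamma_{t,j}>\sqrt K\}\cup\{T\}\big).
$$

Let $A$ and $B$ be the expected numbers of good and bad arms served to the team in rounds $t\le\sigma_J$, with $J$ uniform. We prove four inequalities.

*(i) Good arms are hard to target.* The variables $\phi_j(z)$ have mean $1/M$ and are pairwise independent. Indeed, for $j\ne j'$ the difference of the two linear forms has a coefficient $\pm1$ and does not involve $z_0$. So the pair of forms is uniform modulo $M$.

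Fix $t$ and put $\psi_j=\Gamma_{t-1,j}\mathbb 1\{t\le\sigma_j\}/K$. These weights are determined by the past. They satisfy $\psi_j\le K^{-1/2}$ and $\mathbb E_\circ\sum_j\psi_j\le1$. By a change of measure, round $t$ contributes to $A-(A+B)/M$ the amount

$$
\mathbb E_\circ\Big[\mathbb 1\{u_t\in\text{team}\}\,\xi(x_t)\sum_j\psi_j\big(\phi_j(x_t)-\tfrac1M\big)\Big].
$$

Bound the term for the selected arm by the sum of its absolute values over all $k$ offered arms, which are independent of the past. By Cauchy–Schwarz and pairwise independence, the contribution is at most

$$
\pi ka\Big(\mathbb E_\circ\sum_j\psi_j^2/M\Big)^{1/2}\le\pi ka\,K^{-1/4}M^{-1/2}\le\pi ka/M^2 .
$$

Summing over $t$ gives

$$
(M-1)A\le B+\nu.\tag{6}
$$

*(ii) Bad arms are costly.* A bad arm costs at least $\Delta$ whenever a safe arm is offered. No safe arm is offered with probability $a^k$. Hence

$$
\mathcal R\ge\Delta(B-\nu).\tag{7}
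$$

*(iii) Only good arms separate $\mathbb P_j$ from $\mathbb P_\circ$.* All means lie in $[1/4,3/4]$. So the divergence between the two reward laws on a good arm is at most $(2\Delta)^2/(3/16)\le22\Delta^2$. The chain rule gives $\mathbb E\log\Gamma_{\sigma_J,J}\le22\Delta^2A$. The negative part of $\log\Gamma$ is at most $1/\Gamma$, and $\mathbb E_j[1/\Gamma_{\sigma_j,j}]=1$. Therefore

$$
\tfrac12\log K\cdot\mathbb P(\sigma_J<T)\le1+22\Delta^2A.\tag{8}
$$

*(iv) Missing a good arm is costly.* A good arm is offered with probability $1-(1-a/M)^k\ge a^k/2$, independently of the past and of $J$. Hence

$$
\mathcal R\ge\Delta\big(\tfrac12\pi a^k\,\mathbb E\sigma_J-A\big).\tag{9}
$$

Suppose now that $\mathcal R<\Delta\nu/8$. Since $M\ge24$, (6) and (7) give $A\le3\nu/M\le\nu/8$. The hypotheses of the lemma give $\kappa\ge27$ and

$$
\frac{\Delta^2\nu}M\le\frac{2\Delta^2Ta^{2k-1}}{mk}\le\frac\kappa{512}.
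$$

So the right side of (8) is at most $1+66\kappa/512\le\frac14\log K$. Thus $\mathbb E\sigma_J\ge T/2$, and (9) gives $\mathcal R\ge\Delta\nu/8$, a contradiction. ∎

**Proof of Theorem 5.4.** Let $\kappa=\lfloor D\rfloor$. Then $\kappa\ge31$ and $2^\kappa\ge(12kT)^6$. Let $a_0=12^{-1/(k-1)}$ be the value of $a$ at $M=12k$, so that $a_0\ge1/12$ and $a_0^k\ge1/144$. Put

$$
\beta=\frac{nk\kappa}{1024\gamma^2T},\qquad\Delta_m=\min\Big\{\frac18,\sqrt{\frac{mk\kappa}{1024\,Ta_0^{2k-1}}}\Big\}.
$$

Note that $\beta\ge n/T$. With $M=12k$ and $\Delta=\Delta_m$, Lemma 6.6 gives

$$
\mathbb ER_T=\Omega\big(\min\{T,\sqrt{mkDT}\}\big).\tag{10}
$$

If all levels equal $1/2$, each arm has at most two groups, the gap is $2\Delta$, and $|\mathcal F|=2^\kappa$.

*Case 1: $\beta\ge a_0^{2k-1}$.* Take $m=n$ and all levels $1/2$. Then $\Delta_n\ge\gamma$, so the instance is admissible. As $q+n\alpha_0\le2n$, (10) proves the claim.

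*Case 2: $\beta<a_0^{2k-1}$.* Here $n\le T$ and $\Delta_n<\gamma$. We use the harder of two instances.

For the term in $q$, take $m=\lceil q/12\rceil$, $M=12k$, $\Delta=\Delta_m$ and $c_i=3/8+3\gamma(i-1)\le5/8$. The means of different teams differ by at least $3\gamma-2\Delta\ge\gamma$. Each arm has at most $m\le q$ groups, and $\log|\mathcal F|\le\kappa\log2+\log T\le D$. By (10), the regret is $\Omega(\min\{T,\sqrt{qkDT}\})$.

For the term in $n\alpha_0$, let $a_1=\beta^{1/(2k-1)}$. Then $\alpha_0/13\le a_1<a_0$. Take $m=n$, all levels $1/2$, $\Delta=\gamma$ and $M=\lceil k/a_1^{k-1}\rceil$. Since $a_1^{k-1}\ge\sqrt\beta\ge T^{-1/2}$, we have $12k\le M\le12kT$. Also $a\le a_1$ and $a^k\ge a_1^k/4$. So Lemma 6.6 applies and gives

$$
\mathbb ER_T\ge\frac{\gamma Ta_1^k}{32}=\frac{\sqrt{nk\kappa Ta_1}}{1024}=\Omega\big(\sqrt{kDTn\alpha_0}\big).\qquad∎
$$

**Proof of Remark 5.8.** The upper bound is EXP4 run per user. For the lower bound, use (10) with $m=n$ and all levels $1/2$. Tag each arm with the user to whom it is offered, and give every other user mean reward zero on it. The tags carry no new information. Each arm now has two groups with gap at least $3/8$, and $\log|\mathcal F|\le\log(n2^\kappa)\le D$. ∎

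## E Analysis for Special Classes

**Proof of Corollary 5.5.** Each layer has operator norm at most $W\sqrt P$. Rounding the weights toward zero on a grid of mesh $\zeta$ therefore changes the output by at most $L\zeta\sqrt P(W\sqrt P)^{L-1}$. Choose $\zeta$ so that this equals $T^{-1/2}$. The rounded networks, clipped to $[0,1]$, satisfy Assumption 5.2 with the stated $D$.

For the converse, divide the vector $(1,\xi,z)$ by $2M\sqrt{\kappa+3}$. Append two coordinates with a uniformly random direction and the length that makes the norm one. The arms are then almost surely distinct, and the added coordinates carry no information about the keys.

Three first-layer units compute the non-negative linear forms $1$, $\xi$ and

$$
y=z_0+\sum_lj_lz_l+(\kappa+1)M(1-\xi).
$$

A second layer of $3\kappa+5$ units then suffices to output the mean reward, because

$$
\xi\phi_j(z)=\sum_{l=0}^\kappa\big[(y-lM+1)_+-2(y-lM)_++(y-lM-1)_+\big].
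$$

The network has $\mathcal O(\kappa)$ weights, each polynomial in $\kappa$ and $M\le12kT$. ∎

**Proof of Theorem 5.6.** The $\epsilon$-eluder dimension $\dim_E(\mathcal F,\epsilon)$ is the greatest length of a sequence with the following property. For some $\epsilon'\ge\epsilon$, each point $x_i$ admits $f,f'\in\mathcal F$ with $\sum_{l<i}(f-f')^2(x_l)\le\epsilon'^2$ and $|f-f'|(x_i)>\epsilon'$. The *width* of a set of functions at $x$ is the diameter of its values there.

We use Proposition 3 of Russo and Van Roy (2013). Along any sequence of points, let $\mathcal V_t$ consist of the functions whose sum of squared differences from the least-squares fit, over the earlier points, is at most $R$. Then the width of $\mathcal V_t$ at the $t$-th point exceeds $\epsilon$ for at most $(4R/\epsilon^2+1)\dim_E(\mathcal F,\epsilon)$ values of $t$.

Let $H'=H+\log n$. We change Algorithm 1 in three ways.

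1. The predictor $\hat h_{t,u}$ is the least-squares fit in $\mathcal F$ to the data of $u$. Let $\mathcal V_{t,u}$ be the corresponding set with $R=12H'$.
2. User $u$ is trusted at $x$ if $\mathcal V_{t,u}$ has width at most $\gamma/8$ at $x$.
3. If $u_t$ is untrusted at $x_{t,1}$, the round is a *probe*. The learner plays $x_{t,1}$ and sets $b_t$ and all $\hat\ell_{t,u}$ to zero. In the analysis we set $y_t=0$.

We may assume $T\ge k$ and $\sqrt{D/T}\le\gamma/8$, since otherwise $R_T\le T$ suffices. By the cited proposition, applied to each user, the number of probes is at most

$$
\Pi=nd_E(3072H'/\gamma^2+1).
$$

Apply Ville's inequality and a union bound to (5). Except with probability $\delta/8$, for all $u$, $f$ and $t$, the sums over the rounds of $u$ before $t$ satisfy

$$
\sum\big(g_\tau(f)^2/2-Y_\tau(f)\big)\le H',\qquad\sum Y_\tau(f_u^*)\le\tfrac32H'.
$$

The least-squares fit therefore has $\sum g_\tau(\hat h_{t,u})^2\le5H'$. Its squared distance from $f_u^*$ on these rounds is at most $10H'+2D$, so $f^*_u\in\mathcal V_{t,u}$.

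Every trusted user thus has $e_{t,u}(x)\le\gamma/4$. Two users in one cell have means differing by less than $\gamma$, so their means are equal. As in Lemma 6.3, trusted users fill at most $2q(x)$ cells.

Let $\pi_t$ be the conditional probability that round $t$ is a probe. The expected number of untrusted users at a random arm is $n\pi_t$, so $Q_t\le2q+n\pi_t$. The process $\exp\sum_{\tau\le t}(\pi_\tau/2-\mathbb 1\{\tau\text{ is a probe}\})$ is a supermartingale. So, except with probability $\delta/16$, we have $\sum_t\pi_t\le2\Pi+2\iota\le4\Pi$. With $S=\sqrt{kH(qT+n\Pi)}$, this gives $kH\sum_tQ_t\le4S^2$.

Restricted to the event of no probe, the conditional law of $(u_t,x_t)$ is dominated by $\frac1np_{t,u}(x)\,\mathcal D(dx)$. Since $b_t$ and $y_t$ are non-negative, our upper bounds on $\mathbb E_tb_t$ and $\mathbb E_t[y_t/w_t]$ remain valid. The replacement in the proof of Lemma 6.4 now costs nothing, so $\sum_t\mathrm{Bias}_t\le19S$. The right side of (1) gains at most $\Pi$.

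The proof of Lemma 6.5 then yields $R_T\le\Pi+91S$ with probability at least $1-10\delta/16$. Finally, $S\le\sqrt{qkHT}+nkH+\Pi$. ∎
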